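\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{Morse index of block Jacobi matrices via a rank count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formula of Baranzini and Beschastnyi for the Morse index of a block Jacobi matrix with invertible off-diagonal blocks. It consists of one congruence, which may be singular, and a telescoping sum of ranks. Neither the matrix nor its leading submatrices need to be invertible. Their determinant formula follows from the same matrix product.
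\end{abstract}

\section{Introduction}
\subsection{Motivation}

This note shows that the index formula for block Jacobi matrices of Baranzini and Beschastnyi \cite{BB}, with all its degenerate cases, follows from a few elementary rank inequalities. The matrices in question are
\begin{equation}
\label{eq:jacobi}
\mathcal I=\begin{pmatrix}
S_1 & R_1 & & \\
R_1^t & S_2 & \ddots & \\
 & \ddots & \ddots & R_{N-1}\\
 & & R_{N-1}^t & S_N
\end{pmatrix},
\end{equation}
where the blocks are real and of order $n$, the $S_k$ are symmetric and the $R_k$ are invertible. For a symmetric matrix or a quadratic form, $\ind^+$ and $\ind^-$ denote the positive and negative inertia indices.

For $n=1$, Sturm's oscillation theorem computes $\ind^-\mathcal I$ from the signs of a solution of a three-term recurrence. Several versions are known for $n>1$. The oscillation theory of symplectic difference systems \cite{Kratz,DK,BDK}, whose setting is more general than ours, counts focal points with multiplicities defined through Moore--Penrose inverses. Schulz-Baldes and Urban \cite{SBU} treat block Jacobi matrices directly, for values of the spectral parameter outside a finite exceptional set. The formula of \cite{BB} has no exceptional set. Berkolaiko, Fillman and Sims \cite{BFS} have recently proved an oscillation theorem on all finite trees, using increasing families of Lagrangian subspaces and the Duistermaat index.\footnote{According to \cite[Section 1.2.2]{BFS}, the restriction in \cite{SBU} was also removed by Markovic and Schulz-Baldes (reference 74 there). We know that work only through this account and cannot compare proofs with it.} For determinants in terms of transfer matrices, see Molinari \cite{Molinari}.

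We state the results in the control-theoretic form they have in \cite{BB}. Let $A_k,B_k,Q_k$, $0\le k\le N$, be real $n\times n$ matrices, with $B_k$ invertible and $Q_k$ symmetric. Consider the functional
\begin{equation}
\label{eq:functional}
\mathcal J=\frac12\sum_{k=0}^N\big(|u_k|^2-\langle Q_kx_k,x_k\rangle\big)
\end{equation}
on the space of solutions of
\begin{equation}
\label{eq:system}
x_{k+1}-x_k=A_kx_k+B_ku_k\quad(0\le k\le N),\qquad x_0=x_{N+1}=0 .
\end{equation}
Put $P_k=1+A_k$ and $\Gamma_k=B_kB_k^t$. Since $u_k=B_k^{-1}(x_{k+1}-P_kx_k)$, we can use $x=(x_1,\dots,x_N)\in\mathbb R^{nN}$ as coordinates on this space. Expanding the squares gives $\mathcal J=\frac12\langle\mathcal Ix,x\rangle$, where $\mathcal I$ has the form \eqref{eq:jacobi} with
\begin{equation}
\label{eq:blocks}
\begin{aligned}
S_k&=\Gamma_{k-1}^{-1}+P_k^t\Gamma_k^{-1}P_k-Q_k, && 1\le k\le N,\\
R_k&=-P_k^t\Gamma_k^{-1}, && 0\le k\le N.
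\end{aligned}
\end{equation}
The matrices $R_0$ and $R_N$ are auxiliary and do not appear in $\mathcal I$. We have $\ind^\pm\mathcal J=\ind^\pm\mathcal I$, and $\det\mathcal J$ means $\det(\frac12\mathcal I)$.

\subsection{Main results}

Our only hypothesis is the one made in \cite{BB}. It is in force throughout, and it makes $R_0,\dots,R_N$ invertible.

\begin{ass}
\label{ass:inv}
For $0\le k\le N$, both $B_k$ and $P_k=1+A_k$ belong to $GL(n,\mathbb R)$.
\end{ass}

Define the flow $\Phi_k$, $0\le k\le N+1$, by $\Phi_0=1$ and $\Phi_{k+1}=M_k\Phi_k$, where
\[
M_k=\begin{pmatrix}(P_k^t)^{-1}&0\\ \Gamma_k(P_k^t)^{-1}&P_k\end{pmatrix}
\begin{pmatrix}1&-Q_k\\0&1\end{pmatrix},
\qquad
\Phi_k=\begin{pmatrix}\Phi_k^1&\Phi_k^2\\ \Phi_k^3&\Phi_k^4\end{pmatrix}.
\]
For $1\le k\le N$ set
\[
\mathcal Q_k^\perp=(\Phi_k^3)^t\big(P_k^t\Gamma_k^{-1}P_k-Q_k\big)\Phi_k^3+(\Phi_k^3)^t\Phi_k^1 .
\]

\begin{thm}
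\label{thm:index}
Under Assumption~\ref{ass:inv}, the matrices $\mathcal Q_k^\perp$ are symmetric, and the functional \eqref{eq:functional} on the solutions of \eqref{eq:system} satisfies
\begin{equation}
\label{eq:index}
\ind^\pm\mathcal J=\sum_{k=1}^N\big(\ind^\pm\mathcal Q_k^\perp+\dim\ker\Phi_k^3\big).
\end{equation}
\end{thm}

With the minus sign this is \cite[Theorem 1]{BB}. We state both signs because proving them together is what makes the argument short. The next statement is \cite[Theorem 2]{BB}.

\begin{thm}
\label{thm:det}
Under Assumption~\ref{ass:inv}, the functional \eqref{eq:functional} on the solutions of \eqref{eq:system} satisfies
\begin{equation}
\label{eq:det}
\det\mathcal J=2^{-nN}\det\Phi_{N+1}^3\prod_{k=0}^N\det P_k\,\det\Gamma_k^{-1}.
\end{equation}
\end{thm}

Every matrix \eqref{eq:jacobi} arises from such a problem. Choose any invertible $R_N$, let all $B_k=1$, let $P_0=1$ and $Q_0=0$, and put $P_k=-R_k^t$ and $Q_k=1-S_k+R_kR_k^t$ for $1\le k\le N$. Then \eqref{eq:blocks} holds with $R_0=-1$. Substituting these values in the two theorems gives the following.

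\begin{cor}
\label{cor:jacobi}
Let $\mathcal I$ be as in \eqref{eq:jacobi}, with $S_k$ symmetric and $R_k$ invertible, and let $\Phi_k$ be the flow of the problem just described. Then $\mathcal Q_k^\perp=(\Phi_k^3)^t(S_k-1)\Phi_k^3+(\Phi_k^3)^t\Phi_k^1$, the indices $\ind^\pm\mathcal I$ are given by \eqref{eq:index}, and
\[
\det\mathcal I=(-1)^{nN}\det\Phi^3_{N+1}\prod_{k=1}^N\det R_k .
\]
\end{cor}

\begin{remark}
Applied to $\mathcal I-\lambda$, the corollary counts the eigenvalues of $\mathcal I$ on either side of any real number $\lambda$.
\end{remark}

The proof of the index formula in \cite{BB} derives the flow from the Lagrange multiplier rule and filters the space of controls. At each step it splits the index along a possibly degenerate subspace, and it identifies the new part with the Maslov form of a triple of Lagrangian planes. None of these steps is needed here, nor does our proof of Theorem~\ref{thm:index} use a spectral parameter or generalized inverses. We write down a block triangular matrix $Z$ such that
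\[
Z^t\mathcal IZ=\diag(\mathcal Q_1^\perp,\dots,\mathcal Q_N^\perp).
\]
Let $d=\sum_{k=1}^N\dim\ker\Phi_k^3$. In passing from $\mathcal I$ to $Z^t\mathcal IZ$, each of the two indices drops by at most $d$, while their sum, the rank, drops by at least $2d$. So each drops by exactly $d$.

The columns of $Z$ are truncated solutions of the three-term recurrence. Using them as test vectors is a known device; see \cite{BDK} and \cite[Section 10]{SBU}. The latter is the closest precedent. It treats the regular case, in which $Z$ is invertible, by bounding both indices from below. What we add is the rank count just described, which handles singular $Z$ without constructing the missing directions and without distinguishing cases. The proof of Theorem~\ref{thm:det} is a form of the familiar block $LU$ argument, and we claim no novelty for it.

Section~\ref{sec:congruence} constructs $Z$. Theorems~\ref{thm:index} and~\ref{thm:det} are proved in Sections~\ref{sec:index} and~\ref{sec:det}, and Section~\ref{sec:examples} illustrates the degenerate cases.

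\section{Jacobi matrices and truncated solutions}
\label{sec:congruence}

From now on we write $X_k=\Phi_k^3$. The first lemma rewrites the definitions in terms of the blocks of $\mathcal I$.

\begin{lemma}
\label{lem:recurrence}
We have $X_0=0$ and $X_1=-R_0^{-1}$. For $1\le k\le N$,
\begin{gather}
R_{k-1}^tX_{k-1}+S_kX_k+R_kX_{k+1}=0,\label{eq:rec}\\
\mathcal Q_k^\perp=-X_k^tR_kX_{k+1}.\label{eq:Q}
\end{gather}
\end{lemma}

\begin{proof}
The first block column of $\Phi_{k+1}=M_k\Phi_k$ reads
\[
P_k^t\Phi^1_{k+1}=\Phi^1_k-Q_kX_k,\qquad X_{k+1}=P_kX_k+\Gamma_k\Phi^1_{k+1}.
\]
Multiplying the second equation by $-R_k=P_k^t\Gamma_k^{-1}$ and using the first, we get
\begin{equation}
\label{eq:step}
-R_kX_{k+1}=\big(P_k^t\Gamma_k^{-1}P_k-Q_k\big)X_k+\Phi_k^1,\qquad 0\le k\le N.
\end{equation}
This gives \eqref{eq:Q}. It also gives $-R_0X_1=1$, because $X_0=0$ and $\Phi_0^1=1$. Finally, the second equation at step $k-1$ says that $\Phi_k^1=\Gamma_{k-1}^{-1}X_k+R_{k-1}^tX_{k-1}$. Inserting this in \eqref{eq:step} yields \eqref{eq:rec}.
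\end{proof}

Let $Z$ be the matrix whose $k$-th block column is the solution $X$ cut off after step $k$:
\[
Z=\begin{pmatrix}
X_1&X_1&\cdots&X_1\\
0&X_2&\cdots&X_2\\
\vdots&\ddots&\ddots&\vdots\\
0&\cdots&0&X_N
\end{pmatrix}.
\]

\begin{lemma}
\label{lem:congruence}
The matrix $\mathcal IZ$ is block lower triangular, with diagonal blocks $-R_kX_{k+1}$. Moreover, $Z^t\mathcal IZ=\diag(\mathcal Q_1^\perp,\dots,\mathcal Q_N^\perp)$, and each $\mathcal Q_k^\perp$ is symmetric.
\end{lemma}

\begin{proof}
For $j<k$, the $(j,k)$ block of $\mathcal IZ$ is $R_{j-1}^tX_{j-1}+S_jX_j+R_jX_{j+1}$, which vanishes by \eqref{eq:rec}. For $j=k$ the last summand is absent, so the block equals $-R_kX_{k+1}$. Since $Z^t$ is also block lower triangular, so is $Z^t\mathcal IZ$, and its diagonal blocks are the $\mathcal Q_k^\perp$ by \eqref{eq:Q}. But $Z^t\mathcal IZ$ is symmetric, so it is block diagonal with symmetric blocks.
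\end{proof}

\section{A rank count for the index}
\label{sec:index}

We use two standard facts of linear algebra. The first is a form of Sylvester's law of inertia for singular congruences (cf.\ \cite{Dancis}).

\begin{lemma}
\label{lem:linalg}
Let $H$ and $T$ be real square matrices of the same order, with $H$ symmetric.
\begin{enumerate}
\item[(i)] $\ind^\pm H\le\ind^\pm(T^tHT)+\dim\ker T$.
\item[(ii)] If $T$ is block triangular with square diagonal blocks $T_k$, then $\dim\ker T\le\sum_k\dim\ker T_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\pm H$ be positive definite on a subspace $V$ of dimension $\ind^\pm H$. Then $\dim(V\cap\im T)\ge\ind^\pm H-\dim\ker T$, and $\pm T^tHT$ is positive definite on any subspace that $T$ maps isomorphically onto $V\cap\im T$.

(ii) Choose in each $T_k$ an invertible submatrix of order $\rank T_k$. The chosen rows and columns form a block triangular submatrix of $T$ with invertible diagonal blocks. Hence $\rank T\ge\sum_k\rank T_k$.
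\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Put $d_k=\dim\ker X_k$, so that $d_1=0$. Lemmas~\ref{lem:congruence} and~\ref{lem:linalg} give, for both signs,
\begin{equation}
\label{eq:upper}
\ind^\pm\mathcal I\le\sum_{k=1}^N\big(\ind^\pm\mathcal Q_k^\perp+d_k\big).
\end{equation}

By symmetry, $\mathcal Q_k^\perp=-X_k^tR_kX_{k+1}=-X_{k+1}^tR_k^tX_k$, so $\mathcal Q_k^\perp$ annihilates both $\ker X_k$ and $\ker X_{k+1}$. These kernels meet only in $0$: if $X_kc=X_{k+1}c=0$, then running \eqref{eq:rec} backwards gives $X_1c=0$, whence $c=0$. Therefore
\begin{equation}
\label{eq:rankQ}
\rank\mathcal Q_k^\perp\le n-d_k-d_{k+1}.
\end{equation}

Next, suppose that $\mathcal Ix=0$ and put $c=X_1^{-1}x_1$. By \eqref{eq:rec}, the first $N-1$ block rows of $\mathcal Ix=0$ force successively $x_k=X_kc$ for $k=2,\dots,N$. The last row then reads $-R_NX_{N+1}c=0$. Thus $x\mapsto c$ embeds $\ker\mathcal I$ in $\ker X_{N+1}$, and
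\begin{equation}
\label{eq:rankI}
\rank\mathcal I\ge nN-d_{N+1}.
\end{equation}

Now add the two inequalities \eqref{eq:upper}, and use $\ind^++\ind^-=\rank$ together with \eqref{eq:rankI} and \eqref{eq:rankQ}:
\begin{align*}
nN-d_{N+1}\le\rank\mathcal I&\le\sum_{k=1}^N\big(\rank\mathcal Q_k^\perp+2d_k\big)\\
&\le\sum_{k=1}^N\big(n+d_k-d_{k+1}\big)=nN-d_{N+1}.
\end{align*}
The two ends agree, so both inequalities \eqref{eq:upper} are equalities. This is \eqref{eq:index}.
\end{proof}

\begin{remark}
Equality is also forced in \eqref{eq:rankI}. So the same count gives the remaining part of the inertia, $\dim\ker\mathcal I=\dim\ker\Phi^3_{N+1}$.
\end{remark}

\section{Derivation of the determinant formula}
\label{sec:det}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Replace each $Q_k$ by $Q_k+\lambda$, where $\lambda\in\mathbb R$. This turns $S_k$ into $S_k-\lambda$ and leaves the $R_k$ and $X_1$ unchanged. Let $X_k(\lambda)$ be the new solution. Taking the determinant of the triangular product in Lemma~\ref{lem:congruence}, we obtain
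\[
\det(\mathcal I-\lambda)\prod_{k=1}^N\det X_k(\lambda)=\prod_{k=1}^N\det(-R_k)\det X_{k+1}(\lambda).
\]
By \eqref{eq:rec}, $X_k(\lambda)$ is a polynomial of degree $k-1$ with invertible leading coefficient $R_{k-1}^{-1}\cdots R_1^{-1}X_1$. The common factors $\det X_2(\lambda),\dots,\det X_N(\lambda)$ are therefore non-zero polynomials, and we may cancel them. Setting $\lambda=0$ and using $X_1^{-1}=-R_0$, we find
\[
\det\mathcal I=\det X_{N+1}\prod_{k=0}^N\det(-R_k).
\]
Since $-R_k=P_k^t\Gamma_k^{-1}$ and $\det\mathcal J=2^{-nN}\det\mathcal I$, this is \eqref{eq:det}.
\end{proof}

\section{Two examples}
\label{sec:examples}

In both examples we use the normalization of Corollary~\ref{cor:jacobi}, for which $X_1=1$.

\subsection{A scalar Toeplitz matrix}

Let $n=1$, $R_k=-1$ and $S_k=2\cos\theta$, with $0<\theta<\pi$. Then $X_k=\sin k\theta/\sin\theta$ and $\mathcal Q_k^\perp=X_kX_{k+1}$. The term $\ind^-\mathcal Q_k^\perp$ counts the multiples of $\pi$ in the open interval $(k\theta,(k+1)\theta)$, and $d_k$ counts a multiple of $\pi$ at its left endpoint. Hence $\ind^-\mathcal I$ is the number of integers $j\ge1$ with $j\pi<(N+1)\theta$. This agrees with the known eigenvalues $2\cos\theta-2\cos\frac{j\pi}{N+1}$, $1\le j\le N$.

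\subsection{Zero diagonal blocks}

Let all $S_k=0$, and let the $R_k$ be arbitrary invertible matrices of order $n$. By \eqref{eq:rec}, $X_k$ is zero for even $k$ and invertible for odd $k$. Every $\mathcal Q_k^\perp$ vanishes, so $Z^t\mathcal IZ=0$: the truncated solutions exhibit no positive or negative direction at all. The rank count nevertheless gives $\ind^\pm\mathcal I=\sum_{k=1}^Nd_k=n\lfloor N/2\rfloor$.

\end{document}
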